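# A Short Proof of iDroop Convergence in Linearized Power Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the convergence theorem for Mallada's dynamic droop (iDroop) controller on a connected, lossless, linearized power network with positive inertias. The proof takes the real part of one eigenvector identity. It uses no Lyapunov function, invariance principle or passivity theorem.

The argument gives exponential convergence whenever, at each bus, the controller pole is stable and the total damping is positive at zero frequency and nonnegative at infinite frequency. This contains the original theorem for nonnegative tuning gains, a convention that its proof presupposes and without which it is false. A two-bus example shows that no bus-by-bus condition that is independent of the network can be weaker.

## I. Introduction

A droop controller has one gain and two jobs: it damps frequency swings, and it determines how a lasting power imbalance is shared. The iDroop controller of Mallada [1] gives each job its own gain, at the price of one extra state per bus. The main guarantee of [1], its Theorem 4, is that the resulting network converges to a steady state when each bus satisfies two local inequalities.

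That theorem was first proved with a Lyapunov function and LaSalle's invariance principle. Pates and Mallada [2] then observed that stability also follows from passivity theory, and later work on the performance of iDroop [3], [4] appeals to passivity as well. General frameworks of this kind [2], [5], [6] handle much richer bus dynamics. The argument of [2, Sec. 4] is the shortest that we know, but it delegates the stability claim itself to a feedback theorem.

This paper proves the result directly, for connected, lossless, linearized networks with positive inertias. To a mode that fails to decay, iDroop looks like an ordinary droop gain whose real part lies between its two design gains. Under our condition every bus therefore damps such a mode, and so the mode cannot exist. The only fact from stability theory that we need is that a linear system decays exponentially if its eigenvalues have negative real parts. We recover the theorem of [1], with its implicit convention of nonnegative tuning gains, under the weakest possible bus-by-bus condition that ignores the network.

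The ingredients have a history. The sign property of the controller is its positive realness, whose role was identified in [2]. Pairing an eigenvalue equation with its own eigenvector is classical for damped vibrations [7], and is used for power systems in [8], among others. Taking power flows instead of phases as states is also standard [9]. Our contribution is to combine these into a proof with no auxiliary theory and no case distinction.

*Paper Organization:* Section II sets up the model. Section III recalls the theorem and what its existing proofs require. Section IV gives the new proof and its consequences. Section V shows that the condition is sharp, and Section VI concludes.

## II. Network Model

### A. Generators and Lines

We use the model of [1]. The buses $i=1,\dots,n$ form a connected graph with line susceptances $b_{ij}>0$. Its weighted Laplacian $L$, given by
$$(L\theta)_i=\sum_j b_{ij}(\theta_i-\theta_j),$$
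is symmetric and positive semidefinite, with kernel spanned by the vector of ones $\mathbf 1$. The phase $\theta_i$ and frequency $\omega_i$ obey
$$\dot\theta_i=\omega_i,\qquad M_i\dot\omega_i=p_i+x_i-d_i\omega_i-(L\theta)_i. \tag{1}$$
Here $M_i>0$ is the inertia, $p_i$ is the total constant injection, and $x_i$ is the inverter output relative to its set point. The coefficient $d_i:=D_i+1/R_i^g$ combines damping and generator droop.

### B. Inverters

Let $r_i:=1/R_i^r$, where $R_i^r$ is the droop coefficient of the inverter. The iDroop law, with tuning gains $\delta_i$ and $\nu_i$, is
$$\dot x_i=-\delta_i(r_i\omega_i+x_i)-\nu_i\dot\omega_i. \tag{2}$$
The conventional modes are constant power ($x_i=0$), droop control ($x_i=-r_i\omega_i$) and virtual inertia ($x_i=-r_i\omega_i-M_i^v\dot\omega_i$ with $M_i^v\ge0$). In practice $d_i$ and $r_i$ are positive, but we allow any real values.

### C. Network Dynamics

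Suppose for the moment that all $\delta_i\neq0$ and that $\sum_i(d_i+r_i)\ne0$. In a steady state $\omega$ and $x$ are constant. By (1) so is $L\theta$, and hence $\omega=\omega_0\mathbf 1$. Then (2) gives $x_i=-r_i\omega_0$, and summing (1) gives
$$\omega_0=\frac{\sum_i p_i}{\sum_i(d_i+r_i)}.$$
Matching phases exist because the numbers $p_i-(d_i+r_i)\omega_0$ sum to zero.

From now on $(\theta,\omega,x)$ denotes the deviation from such a steady state. It satisfies
$$\dot\theta=\omega, \tag{3a}$$
$$M_i\dot\omega_i=x_i-d_i\omega_i-(L\theta)_i, \tag{3b}$$
$$\dot x_i=-\delta_i(r_i\omega_i+x_i)-\nu_i\dot\omega_i. \tag{3c}$$
The question is whether every solution of (3) approaches
$$\hat{\mathcal E}:=\{(\alpha\mathbf 1,0,0):\alpha\in\mathbb R\}.$$

## III. The Convergence Theorem and Its Existing Proofs

### A. The Statement

Theorem 4 of [1] asserts convergence to $\hat{\mathcal E}$ when, at every bus,
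$$\frac{\nu_i}{\delta_i(\nu_i+r_i)}>0\quad\text{and}\quad \mu_i:=d_i+\frac{\nu_ir_i}{\nu_i+r_i}>0. \tag{4}$$

The gains are to be read as nonnegative: $\delta_i,\nu_i\ge0$. This convention is explicit in [2, Sec. 2.1]. It is implicit in [1], whose proof needs the weights $T_i=1/(\delta_i(\nu_i+r_i))$ to be positive. Given (4) and $r_i>0$, that requirement is equivalent to $\delta_i,\nu_i>0$. Section V shows that (4) alone does not suffice.

### B. The Lyapunov Argument

The proof in [1] adds a term $\frac12\sum_iT_i(x_i+\nu_i\omega_i)^2$ to the mechanical energy. It differentiates the sum and solves for the weights that cancel the cross terms. The derivative is only semidefinite, so it then applies LaSalle's principle and identifies the largest invariant set. Since the sublevel sets are unbounded along $\hat{\mathcal E}$, this step also requires factoring out the common phase or bounding it.

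### C. The Passivity Argument

The proof in [2, Sec. 4] passes from strict positive realness of each controller to that of each closed bus loop. It notes that $L/s$ is positive real, and invokes the theorem on feedback interconnections of such systems. The conclusion concerns transfer functions. To obtain convergence of the state, one must also account for the modes that these do not show, such as the common phase and the controller pole that cancels when $\nu_i=r_i$.

## IV. Stability Analysis

### A. Asymptotic Convergence

We now prove convergence without using either argument above. We write $v^H$ for the conjugate transpose of $v$.

**Theorem 1 (Exponential Convergence).** *Consider a connected network with $b_{ij}>0$ and $M_i>0$. If every bus satisfies*
$$\delta_i>0,\qquad d_i+r_i>0,\qquad d_i+\nu_i\ge0, \tag{5}$$
*then every solution of (3) converges exponentially to a point of $\hat{\mathcal E}$.*

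*Proof.* The phases enter the right side of (3) only through $L\theta$. Thus $(L\theta,\omega,x)$ obeys a linear time-invariant equation on $\operatorname{range}(L)\times\mathbb R^{2n}$. Suppose that this equation has an eigenvalue $s$ with $\operatorname{Re}s\ge0$, and write a complex eigenvector as $(L\theta,\omega,x)\ne0$. Then (3a), (3c) and (3b) give, in turn,
$$L\omega=sL\theta,\qquad x_i=-g_i\omega_i,\qquad (L\theta)_i=-(M_is+d_i+g_i)\,\omega_i, \tag{6}$$
where
$$g_i:=h_ir_i+(1-h_i)\nu_i,\qquad h_i:=\frac1{1+s/\delta_i}.$$

Since $\operatorname{Re}(1/h_i)\ge1$, we have $0<\operatorname{Re}h_i\le1$. So $d_i+\operatorname{Re}g_i$ is an average of $d_i+r_i$ and $d_i+\nu_i$ with positive weight on the former. By (5) it is positive.

The first equation in (6) gives $\omega^HL\theta=(L\omega)^H\theta=\bar s\,\theta^HL\theta$. Multiplying the last one by $\bar\omega_i$ and summing therefore yields
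$$\bar s\,\theta^HL\theta+\sum_i(M_is+d_i+g_i)\,|\omega_i|^2=0. \tag{7}$$
The first term has nonnegative real part, and each coefficient in the sum has positive real part. Hence $\omega=0$. By (6), $x=0$ and $L\theta=0$ as well, a contradiction.

It follows that $(L\theta,\omega,x)$ decays exponentially along every solution. Since $\dot\theta=\omega$, the vector $\theta$ converges exponentially, and its limit lies in $\ker L=\mathbb R\mathbf 1$. ∎

**Corollary 2 (Theorem 4 of [1]).** *On the same network, let $\delta_i,\nu_i\ge0$ and let (4) hold at every bus. Then every solution of (3) converges to $\hat{\mathcal E}$.*

*Proof.* The first inequality in (4) gives $\delta_i>0$ and $\nu_i+r_i>0$. The second then gives
$$d_i+r_i=\mu_i+\frac{r_i^2}{\nu_i+r_i}>0,\qquad d_i+\nu_i=\mu_i+\frac{\nu_i^2}{\nu_i+r_i}>0.$$
Thus (5) holds. ∎

This completes the proof of the main result.

*Remark 1.* The proof never divides by $s$, so zero, imaginary and growing modes are excluded together. It works with eigenvectors of the state equation, so pole-zero cancellations need no attention. There are no weights to choose, and stability of the isolated buses need not be established first.

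*Remark 2.* Theorem 1 also covers the mixtures of operating modes mentioned in footnote 3 of [1]. If $\nu_i=r_i$ and $\delta_i=1$, then (3c) preserves the relation $x_i=-r_i\omega_i$, which is droop control. Constant power is the case $r_i=0$, and virtual inertia is droop control with $M_i$ replaced by $M_i+M_i^v$. At all such buses (5) reduces to $d_i+r_i>0$.

### B. Steady State and Dynamic Performance

For completeness, we record short derivations of the performance results in [1]. They use known ideas and are not needed above.

*Steady state* [1, Thms. 1 and 3]. Let $k$ index the generators and the frequency-responsive inverters. Suppose that unit $k$ has cost $\frac12\alpha_kq_k^2$ and droop coefficient $\alpha_k>0$. By Section II-C, its steady-state power deviation is $q_k^*=-\omega_0/\alpha_k$, with or without iDroop. Any allocation that covers the same imbalance has the form $q^*+e$ with $\sum_ke_k=0$. Its excess cost is
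$$-\omega_0\sum_ke_k+\frac12\sum_k\alpha_ke_k^2=\frac12\sum_k\alpha_ke_k^2.$$
So $q^*$ is the unique optimum.

*Noise* [1, Thm. 2]. Consider identical buses with $m>0$, $m^v\ge0$ and $d+r>0$. Let $H$ be the map from $(w_1,w_2)$ to $\omega=\dot\theta$ in
$$(m+m^v)\dot\omega=-(d+r)\omega-L\theta+k_1w_1-rk_2w_2-m^vk_3\dot w_2.$$

For droop control ($m^v=0$), the squared $\mathcal H_2$ norm is the sum of $\int_0^\infty|\omega|^2dt$ over the $2n$ impulse responses. An impulse in a channel with gain $k$ sets the energy $\frac12(m|\omega|^2+\theta^TL\theta)$ to $k^2/(2m)$. This energy has derivative $-(d+r)|\omega|^2$, and it tends to zero by Remark 2. Therefore
$$\|H\|_{\mathcal H_2}^2=\frac{n\,(k_1^2+r^2k_2^2)}{2m(d+r)}.$$
This is the energy calculation of [10, Thm. 3].

For virtual inertia with $m^vk_3\ne0$, the transfer matrix from $w_2$ to $\omega$ is
$$-(rk_2+m^vk_3s)\Big[\big((m+m^v)s+d+r\big)I+L/s\Big]^{-1}.$$
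It tends to $-\frac{m^vk_3}{m+m^v}I\ne0$ as $|s|\to\infty$. It is thus not square integrable on the imaginary axis, and $\|H\|_{\mathcal H_2}=\infty$. This is the feedthrough argument of [1], without the diagonalization.

## V. Two-Bus Illustrations

Two identical buses are enough to show that nothing is lost in (5).

**Theorem 3 (Sharpness).** *Fix $M>0$ and real $d,r,\delta,\nu$. Join two buses with these parameters by one line. If all solutions of (3) converge to $\hat{\mathcal E}$ for every $b_{12}>0$, then (5) holds.*

*Proof.* Put $\lambda=2b_{12}$. The sums $(\omega_1+\omega_2,\,x_1+x_2)$ and the differences $(\theta_1-\theta_2,\,\omega_1-\omega_2,\,x_1-x_2)$ evolve independently. Up to the factor $M$, their characteristic polynomials are
$$\chi_+(s)=Ms^2+(M\delta+d+\nu)s+\delta(d+r),$$
$$\chi_-(s)=s\chi_+(s)+\lambda(s+\delta).$$
Both vectors tend to zero from every initial state, so all roots have negative real parts. The constant terms are therefore positive, which gives $\delta>0$ and $d+r>0$.

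By the Routh–Hurwitz criterion, a cubic $a_3s^3+a_2s^2+a_1s+a_0$ with $a_3>0$ and all roots in the open left half-plane satisfies $a_2a_1>a_3a_0$. For $\chi_-$ this reads
$$(d+\nu)\lambda+\delta(d+r)(M\delta+d+\nu)>0. \tag{8}$$
Letting $\lambda\to\infty$ gives $d+\nu\ge0$. ∎

The left side of (8) also occurs as a denominator in the $\mathcal H_2$ formula of [3, Thm. 1].

*Remark 3.* The sign convention in Corollary 2 cannot be dropped. Take $M=d=r=\delta=1$ and $\nu=-4$. The two quantities in (4) equal $4/3$ and $7/3$, yet $\chi_+(s)=s^2-2s+2$ has roots $1\pm\mathbf i$. More generally, any bus parameters that satisfy (4), whatever their signs, either satisfy (5) or fail to give convergence on some two-bus network. Theorem 1 thus covers every type of bus for which the guarantee of [1] is valid on all networks.

## VI. Concluding Remarks

On a connected, lossless, linearized network with positive inertias, convergence of iDroop follows from the real part of the single identity (7). The argument gives exponential convergence under (5), covers mixed operating modes, and contains the theorem of [1] for nonnegative gains. Condition (5) is exact among bus-by-bus conditions that ignore the network. We have not treated measurement delays or nonlinear power flows, for which the more general methods of [2], [5], [6] remain the appropriate tools.

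## References

[1] E. Mallada, "iDroop: A dynamic droop controller to decouple power grid's steady-state and dynamic performance," in *55th IEEE Conference on Decision and Control*, 2016. arXiv:1612.05804.

[2] R. Pates and E. Mallada, "Decentralized robust inverter-based control in power systems," arXiv:1612.05812, 2016.

[3] Y. Jiang, R. Pates, and E. Mallada, "Performance tradeoffs of dynamically controlled grid-connected inverters in low inertia power systems," in *56th IEEE Conference on Decision and Control*, 2017. arXiv:1705.00547.

[4] Y. Jiang, R. Pates, and E. Mallada, "Dynamic droop control in low-inertia power systems," arXiv:1908.10983, 2019.

[5] R. Pates and E. Mallada, "Robust scale-free synthesis for frequency control in power systems," arXiv:1804.00729, 2018.

[6] A. Kasis, E. Devane, and I. Lestas, "Primary frequency regulation with load-side participation: stability and optimality," arXiv:1602.02800, 2016.

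[7] F. Tisseur and K. Meerbergen, "The quadratic eigenvalue problem," *SIAM Review*, vol. 43, no. 2, pp. 235–286, 2001.

[8] E. Ginzburg-Ganz, Y. Levron, J. Belikov, and G. Weiss, "Generalized H matrix stability for power systems," arXiv:2611.09796, 2026.

[9] C. Zhao, U. Topcu, N. Li, and S. H. Low, "Design and stability of load-side primary frequency control in power systems," *IEEE Transactions on Automatic Control*, vol. 59, no. 5, pp. 1177–1189, 2014.

[10] B. K. Poolla, S. Bolognani, and F. Dörfler, "Optimal placement of virtual inertia in power grids," arXiv:1510.01497, 2015 (theorem numbering from the 2017 version).
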